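# On the Global Complexity of a Semi-Smooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex quadratic problems in $L^2$ with a pointwise convex non-smooth term and Hessian $\beta I+K$, where $0\le (Kv,v)\le M\|v\|_{L^p}^2$ for known $M$ and $p\in[1,2]$. Let $\Lambda=\max(4,M/\beta)$. We construct a globalized semi-smooth Newton method which, from any initial point, reduces the residual by a factor $\varepsilon$ after $O(\Lambda^{p/4}\log\Lambda\,\log(\Lambda/\varepsilon))$ exactly solved linear systems. The constant is absolute. For distributed elliptic control in at most three dimensions the count grows like $\beta^{-1/4}$ up to logarithms, whereas the bound for accelerated gradient methods is $\beta^{-1/2}$. For every $p$, the exponent $p/4$ is optimal among deterministic methods which access $K$ only through linear systems.

## 1 Introduction

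We ask how many linear systems a Newton method must solve, when started far from the solution, on problems of the form

$$0\in \beta x+Kx-b+\partial g(x)\quad\text{a.e. in }\Omega. \tag{1.1}$$

Here $\beta>0$, the operator $K$ is self-adjoint and nonnegative on $L^2(\Omega)$, and $g$ is convex and acts pointwise. Equivalently,

$$F(x)=x-\operatorname{prox}_{g/\beta}\big((b-Kx)/\beta\big)=0. \tag{1.2}$$

Two examples guide the discussion. The first is the optimal control problem

$$\min\ \tfrac12\|Sx-z\|^2+\tfrac\beta2\|x\|^2\quad\text{subject to }\phi\le x\le\psi, \tag{1.3}$$

for which $K=S^*S$. The second is the regularized $\ell^1$-problem

$$Ly+\frac{y-z}{\max(\beta,|y-z|)}=f, \tag{1.4}$$

with $L$ symmetric and positive definite. Taking the quotient in (1.4) as the unknown $x$ gives (1.1) with $K=L^{-1}$. Both problems become stiff as $\beta\to0$.

Ito and Kunisch [IK1] globalize the semi-smooth Newton method by a line search on $\|F\|^2$. They show that the primal-dual active set direction can be used throughout under a diagonal dominance condition. For discretizations of (1.3) and (1.4) they obtain this condition when $\beta$ is large; see also [IK2]. Their motivation, however, is the efficiency of Newton methods on stiff problems. This leads to the question of how the cost of globalization grows as $\beta\to0$, and whether it grows more slowly than for gradient methods.

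We answer this question in terms of the smoothing property

$$(Kv,v)\le M\|v\|_{L^p}^2,\qquad 1\le p\le2. \tag{1.5}$$

For $p<2$ this is a norm gap of the kind that underlies the local theory in function space [HIK, U]. We show that it also determines the global complexity. With $\Lambda=\max(4,M/\beta)$, and up to logarithmic factors, $\Lambda^{p/4}$ linear systems suffice (Theorem 2.1). In the worst case this many are necessary for every deterministic method that knows $K$ only through linear systems (Theorem 4.1).

Let us compare with earlier bounds. A line search on the dual functional makes the semi-smooth Newton method converge for every $\beta>0$ [HV, W], and global rates of first-order type are proved for a regularized method in [ADPS]. To our knowledge, no dimension-independent global bound for these methods improves on the $O(\Lambda^{1/2}\log(1/\varepsilon))$ steps of the accelerated gradient method [N]. Worst-case interior point bounds depend on the conditioning only logarithmically, but grow with the square root of the dimension or of the rank [LS]. Without a norm gap, active set iteration counts can grow under mesh refinement [PH].

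The closest result is the acceleration of ball oracles in [CJ]. It minimizes a function whose Hessian is stable on balls of radius $r$, from distance $R$, with about $(R/r)^{2/3}$ linear systems. Problem (1.1) is not treated there, but for $p=1$ an application to its smoothed dual leads to the exponent $1/3$. The exponent $2/3$ is optimal for general ball oracles [CJ]. To reach $1/4$ we use the pointwise structure of $g$ a second time, in the outer iteration.

Several ingredients are known. The outer iteration discretizes an inertial system with Hessian-driven damping [AABR], in which only one of two potentials is damped, as in [AMR]. Smoothing by convolution is taken from [CM], and the solution of proximal subproblems by Newton steps is familiar from [LST]. Hessian stability and Newton continuation in a regularization parameter are used in [KSJ, MBR]. The new point is that the damping permits a much wider smoothing than ordinary acceleration does; see Remark 2.1.

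Section 2 contains the convergence analysis. Section 3 treats (1.3), (1.4) and a class of nonlinear problems. The lower bound is proved in Section 4. We count linear systems throughout, in exact arithmetic, and do not count pointwise operations or inner products. The cost of solving one system is a separate matter, for which we refer to [PST, HH].

We now fix the assumptions and state the algorithm.

- (A.1) $(\Omega,\mu)$ is a measure space with $\mu(\Omega)\le1$, and $b\in L^2=L^2(\Omega,\mu)$.
- (A.2) $K$ is bounded, self-adjoint and nonnegative on $L^2$, and (1.5) holds for all $v\in L^2$ with known $p$ and $M$.
- (A.3) $g:\Omega\times\mathbb R\to(-\infty,\infty]$ is a proper normal convex integrand, and $\omega\mapsto\operatorname{prox}_{g(\omega,\cdot)}(0)$ belongs to $L^2$.

Finite sets $\Omega$ cover discretized problems. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and suppress the argument $\omega$.

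Dividing (1.1) by $\beta$ and absorbing $b$ into $g$ does not change $F$. Until the end of Section 2 we therefore assume

$$\beta=1,\qquad b=0,\qquad |v|_K^2:=(Kv,v)\le\Lambda\|v\|_{L^p}^2\le \Lambda\|v\|^2. \tag{1.6}$$

Set $\tilde g(t)=g(t)+t^2/2$. The solution $x^*$ exists and is unique, since it is the fixed point of the contraction $x\mapsto\operatorname{prox}_{\tilde g/\Lambda}(x-Kx/\Lambda)$.

By a *Newton system* we mean the computation of $d$ and $Kd$ from

$$(I+DK)d=r,\qquad 0\le D\in L^\infty. \tag{1.7}$$

An evaluation of $K$ is counted as the case $D=0$. With $B=K^{1/2}$ we have
$$(I+DK)^{-1}=I-DB(I+BDB)^{-1}B.$$
Thus (1.7) is uniquely solvable, and $\|(I+DK)^{-1}\|\le1+\Lambda$ if $D\le1$.

The following two-step layout is that of [IK1].

**Algorithm.** Choose $x^0\in L^2$. Given $x^i$ with $F(x^i)\ne0$:

(i) Choose a measurable $D_i$ with $0\le D_i\le1$ and solve $(I+D_iK)d=-F(x^i)$. If $\|F(x^i+d)\|\le\frac12\|F(x^i)\|$, set $x^{i+1}=x^i+d$.

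(ii) Otherwise let $x^{i+1}$ be the result of the global step below, started at $u=x^i$.

For box constraints, with $D_i$ the characteristic function of the inactive set, (i) is the primal-dual active set step. To define the global step put

$$\tau=\Lambda^{-p/4},\qquad c=\frac{\tau^2}{1+\tau},\qquad N=\big\lceil 20\,\tau^{-1}\log_2\Lambda\big\rceil,$$

and, for $m\ge0$,

$$P=\operatorname{prox}_{\tau\tilde g},\qquad P_m(t)=\frac12\int_{\mathbb R}P(t+ms)\,e^{-|s|}\,ds .$$

These functions are nondecreasing, with Lipschitz constant $1/(1+\tau)$.

**Global step.** Set $m_k=\Lambda\|F(u)\|(1+\tau)^{-k/4}$. Determine $x_0,\pi_0$ from the pointwise equations

$$x_0=P_{m_0}(x_0+\tau\pi_0),\qquad \Lambda x_0+\pi_0=\Lambda u-Ku, \tag{1.8}$$

and set $y_0=x_0$. For $k=0,\dots,N-1$ use the inner iteration to find $y_{k+1}$ such that

$$\pi_{k+1}=\frac{\pi_k-\tau Ky_{k+1}}{1+\tau},\qquad x_{k+1}=P_{m_{k+1}}(x_k+\tau\pi_{k+1}) \tag{1.9}$$

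satisfy

$$|y_{k+1}-x_{k+1}|_K\le m_{k+1}. \tag{1.10}$$

Return $x_N$.

In terms of $t=x_0+\tau\pi_0$ and $\vartheta=1/(\tau\Lambda)\in(0,1]$, system (1.8) reads $(1-\vartheta)P_{m_0}(t)+\vartheta t=u-Ku/\Lambda$. The left side has slope in $[\vartheta,1]$, so there is a unique solution in $L^2$.

**Inner iteration.** Put
$$m=m_{k+1},\qquad \zeta=x_k+\frac{\tau\pi_k}{1+\tau},\qquad R(y)=y-P_m(\zeta-cKy),$$
so that (1.10) means $|R(y_{k+1})|_K\le m$. Start with $y=y_k$ and with $\sigma$ equal to the least power of $2$ that is at least $1+\Lambda$.

1. If $\sigma=1$ and $|R(y)|_K\le m$, return $y_{k+1}=y$.
2. With $D=P_m'(\zeta-cKy)$ solve
$$(\sigma I+cDK)d=-R(y)-(\sigma-1)(y-y_k),$$
and set $\delta^2=\sigma|d|_K^2+c\,(DKd,Kd)$.
3. If $\sigma>1$ and $\delta^2\le\sigma m^2/36$, halve $\sigma$. Otherwise replace $y$ by $y+\alpha d$, where $\alpha=\min(\frac13,m/|d|_K)$. Go to 1.

The systems in step 2 are of the form (1.7). They differ from active set systems in that a smoothed weight replaces the characteristic function.

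## 2 Global Complexity and Local Convergence

The letter $C$ denotes absolute constants.

**Theorem 2.1.** *Suppose that (A.1)–(A.3) hold, and let $x^0\in L^2$ be arbitrary.*

(a) *The Algorithm is well defined and its iterates converge to $x^*$. For every $\varepsilon\in(0,1)$ it reaches an iterate with*
$$\|F(x^i)\|\le\varepsilon\|F(x^0)\|\quad\text{and}\quad\|x^i-x^*\|\le\varepsilon\|x^0-x^*\|$$
*after at most*
$$C\,\Lambda^{p/4}\,\log\Lambda\,\log(\Lambda/\varepsilon) \tag{2.1}$$
*Newton systems.*

(b) *Suppose in addition that $p<2$ and $D_i=G(-Kx^i)$, where $G:\Omega\times\mathbb R\to[0,1]$ is jointly measurable and, for all $\omega$ and $t$,*
$$\operatorname{prox}_g(t+s)-\operatorname{prox}_g(t)-G(t+s)s=o(|s|)\quad\text{as }s\to0. \tag{2.2}$$
*Then the Algorithm either terminates at $x^*$, or eventually takes only steps (i) and converges super-linearly.*

*Proof.* (a) We first show that

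$$\Lambda^{-1/2}\|x-x^*\|\le\|F(x)\|\le2\Lambda\|x-x^*\|. \tag{2.3}$$

The second inequality holds because $\operatorname{prox}_g$ is nonexpansive. For the first, let $x'=x-F(x)=\operatorname{prox}_g(-Kx)$. Firm nonexpansiveness gives
$$\|x'-x^*\|^2\le-(K(x-x^*),x'-x^*)=-|x-x^*|_K^2+(K(x-x^*),F(x))\le\tfrac14|F(x)|_K^2 .$$
Hence $\|x-x^*\|\le(1+\frac12\sqrt\Lambda)\|F(x)\|\le\sqrt\Lambda\,\|F(x)\|$.

By Proposition 2.1 below, a global step divides the residual by at least $\Lambda$ and costs at most $C\Lambda^{p/4}\log^2\Lambda$ systems. In particular every iteration at least halves the residual. A reduction by $\varepsilon'=\varepsilon/(2\Lambda^{3/2})$ therefore takes at most $1+\log_2(1/\varepsilon')$ iterations. At most $1+\log(1/\varepsilon')/\log\Lambda$ of them are global steps. Together with (2.3) this proves (a).

(b) This is the usual norm gap argument [HIK, U]. Let $p'>2$ be the exponent conjugate to $p$. By (1.6) and duality,

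$$\|Bw\|_{L^{p'}}\le\sqrt\Lambda\,\|w\|\quad\text{for all }w\in L^2, \tag{2.4}$$

an estimate which also holds for $p=2$. Put $t^*=-Kx^*$ and $s_i=-K(x^i-x^*)$, so that $\|s_i\|_{L^{p'}}\le\Lambda\|x^i-x^*\|\to0$. The trial step satisfies
$$(I+D_iK)(x^i+d-x^*)=\operatorname{prox}_g(t^*+s_i)-\operatorname{prox}_g(t^*)-D_is_i=:\rho_is_i,$$
where $\rho_i=0$ on $\{s_i=0\}$. We have $|\rho_i|\le1$, and $\rho_i\to0$ in measure by (2.2). Hölder's inequality yields $\|\rho_is_i\|=o(\|x^i-x^*\|)$. Thus $\|x^i+d-x^*\|=o(\|x^i-x^*\|)$, and by (2.3) the test in (i) is eventually passed. $\square$

**Proposition 2.1.** *The global step uses at most $C\Lambda^{p/4}\log^2\Lambda$ Newton systems, and $\|F(x_N)\|\le\|F(u)\|/\Lambda$.*

The proof requires four lemmas. The first two concern the outer recursion (1.9), and the other two the inner iteration.

**Lemma 2.1.** *If $x=P_m(x+\tau\lambda)$ and $x'=P_{m'}(x'+\tau\lambda')$ with $m,m'\ge0$, then*
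$$(x-x',\lambda-\lambda')\ge\|x-x'\|^2-\frac{(m-m')^2}{2\tau}.$$

*Proof.* We argue pointwise. The function $J(t)=2(1+\tau)P(t)-t$ has Lipschitz constant $1$. The density $\frac12e^{-|s|}$ has mean $0$ and variance $2$. With $t=x+\tau\lambda$ and $t'=x'+\tau\lambda'$ we have
$$2(1+\tau)(x-x')-(t-t')=\frac12\int_{\mathbb R}\big(J(t+ms)-J(t'+m's)\big)e^{-|s|}ds .$$
By Jensen's inequality the square of this expression is at most $(t-t')^2+2(m-m')^2$. Expanding the square gives
$$4\tau(1+\tau)\,(x-x')\big((\lambda-\lambda')-(x-x')\big)\ge-2(m-m')^2 .$$
Integrate over $\Omega$ and use $\mu(\Omega)\le1$. $\square$

**Lemma 2.2.** *Sequences satisfying (1.8)–(1.10) obey*

$$\|x_k-x^*\|\le3\tau^{-1/2}m_k\quad(0\le k\le N),\qquad \sum_{k=0}^{N-1}\frac{|x_{k+1}-x_k|_K^2}{m_{k+1}^2}\le11N. \tag{2.5}$$

*Proof.* Set $v_0=0$, $v_{k+1}=(x_{k+1}-x_k)/\tau$ and $\lambda_k=\pi_k-v_k$. By (1.8) and (1.9),
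$$x_k=P_{m_k}(x_k+\tau\lambda_k)\quad\text{for all }k.$$
Also $x^*=P_0(x^*+\tau\lambda^*)$ with $\lambda^*=-Kx^*$. Put $\xi_k=x_k-x^*$ and $\eta_k=\lambda_k-\lambda^*$. We use the quadratic form

$$\begin{aligned}V(\xi,\eta,v)&=\tfrac12\|v\|^2+(v,\xi)+(\xi,\eta)+\tfrac12|\xi|_K^2\\&=\tfrac12\|v+\xi\|^2+\tfrac12\|\xi\|^2+\tfrac12|\xi|_K^2+\big[(\xi,\eta)-\|\xi\|^2\big]\end{aligned} \tag{2.6}$$

and its values $V_k=V(\xi_k,\eta_k,v_k)$. By Lemma 2.1,

$$V_k\ge\tfrac12\|\xi_k\|^2-\frac{m_k^2}{2\tau}. \tag{2.7}$$

To bound $V_0$, let $z=(I-K/\Lambda)(u-x^*)$. Then $\eta_0=\Lambda(z-\xi_0)$ by (1.8). Using $\|z\|\le\|u-x^*\|$ and (2.3), we find

$$V_0\le\Lambda(\xi_0,z)-\tfrac\Lambda2\|\xi_0\|^2\le\tfrac\Lambda2\|z\|^2\le\tfrac12m_0^2. \tag{2.8}$$

Now fix $k$. Write $\xi,\eta,v,m$ for the quantities with index $k+1$, write $\Delta$ for increments from $k$ to $k+1$, and let $e=y_{k+1}-x_{k+1}$. By (1.9),
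$$\Delta\xi=\tau v,\qquad \Delta v+\Delta\eta=-\tau(v+\eta+K\xi+Ke).$$
Let $V_\Delta=V(\Delta\xi,\Delta\eta,\Delta v)$. Expanding $V$ about the new point gives
$$\begin{aligned}V_{k+1}-V_k+V_\Delta&=(v+\xi,\Delta v)+(\xi,\Delta\eta)+(v+\eta+K\xi,\Delta\xi)\\&=-\tau(\xi,v+\eta+K\xi)-(v,\Delta\eta)-(Ke,\Delta\xi+\tau\xi).\end{aligned}$$
With $s=(\Delta\xi,\Delta\eta)-\|\Delta\xi\|^2$, the individual terms satisfy
$$\begin{aligned}
(\xi,v+\eta+K\xi)&=V_{k+1}-\tfrac12\|v\|^2+\tfrac12|\xi|_K^2,\\
(v,\Delta\eta)&=\tau\|v\|^2+s/\tau,\\
V_\Delta&\ge s+\tfrac12|\Delta\xi|_K^2,\\
|(Ke,\Delta\xi+\tau\xi)|&\le\tfrac14|\Delta\xi|_K^2+\tfrac\tau2|\xi|_K^2+(1+\tfrac\tau2)|e|_K^2 .
\end{aligned}$$
Since $\tau\le1$, it follows that
$$(1+\tau)V_{k+1}+\tfrac14|\Delta\xi|_K^2\le V_k+\tfrac32|e|_K^2-(1+\tau^{-1})s .$$
We have $|e|_K\le m$ by (1.10). Moreover $m_k-m\le\tau m/4$, so Lemma 2.1 gives $s\ge-\tau m^2/32$. The last two terms are therefore bounded by $2m^2$ in total. For $a_k=V_k/m_k^2$ we obtain

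$$(1+\tau)a_{k+1}+\frac{|x_{k+1}-x_k|_K^2}{4m_{k+1}^2}\le\sqrt{1+\tau}\;a_k+2. \tag{2.9}$$

From (2.8), (2.9) and $\sqrt{1+\tau}\le1+\tau/2$ we get $a_k\le4/\tau$ by induction. With (2.7) this proves the first claim.

By (2.7) we also have $a_k\ge-1/(2\tau)$. Since $0\le1+\tau-\sqrt{1+\tau}\le\tau$, inequality (2.9) implies
$$\frac{|x_{k+1}-x_k|_K^2}{4m_{k+1}^2}\le\sqrt{1+\tau}\,(a_k-a_{k+1})+\tfrac52 .$$
The sum in (2.5) is thus at most $26/\tau+10N$, and $N\ge40/\tau$. $\square$

To analyze the inner iteration, let $\Phi(t)=\int_0^tP_m$ and define on $L^2$
$$\Psi(w)=\tfrac12\|w\|^2+\frac1c\int_\Omega\Phi(\zeta-cBw)\,d\mu .$$
Its gradient is $\nabla\Psi(w)=w-BP_m(\zeta-cBw)$, so that $\nabla\Psi(By)=BR(y)$. Along lines $\Psi$ is twice continuously differentiable, with Hessian
$$H(w)=I+cBP_m'(\zeta-cBw)B,\qquad I\le H(w)\le(1+\Lambda)I .$$
The next lemma is the point at which the norm gap enters the global analysis.

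**Lemma 2.3.** *If $\|w'-w\|\le m$, then $H(w')\le3H(w)$.*

*Proof.* The derivative $P_m'$ is the convolution of $P'\in[0,1]$ with $\frac1{2m}e^{-|t|/m}$. Hence $0\le P_m'\le1$, and $P_m'(t')\le3P_m'(t)$ whenever $|t-t'|\le m$. Let $E=\{|cB(w'-w)|>m\}$. For any $d\in L^2$,
$$(H(w')d,d)\le\|d\|^2+3c\int_\Omega P_m'(\zeta-cBw)(Bd)^2d\mu+c\int_E(Bd)^2d\mu .$$
It suffices to bound the last term by $\|d\|^2$.

Since $\sqrt\Lambda=\tau^{-2+2/p'}$ and $c\le\tau^2$, estimate (2.4) gives
$$\|cB(w'-w)\|_{L^{p'}}\le\tau^{2/p'}m.$$
If $p'=\infty$, then $E$ is a null set. Otherwise $\mu(E)\le\tau^2$ by Chebyshev's inequality, and by Hölder's inequality
$$c\int_E(Bd)^2d\mu\le\tau^2\,\tau^{2-4/p'}\Lambda\|d\|^2=\|d\|^2.\qquad\square$$

**Lemma 2.4.** *Let $\hat w$ minimize $\Psi$ and let $r_k=\|By_k-\hat w\|$. The inner iteration terminates after at most $C(1+r_k^2/m^2)\log\Lambda$ Newton systems.*

*Proof.* Put $w_0=By_k$, $w=By$ and
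$$\Psi_\sigma(w)=\Psi(w)+\tfrac{\sigma-1}2\|w-w_0\|^2.$$
The Hessian $H_\sigma=H+(\sigma-1)I\ge\sigma I$ also satisfies Lemma 2.3. Applying $B$ to the equation in step 2 shows that $Bd$ is the Newton direction of $\Psi_\sigma$ at $w$. Furthermore $\delta^2=(H_\sigma(w)Bd,Bd)\ge\sigma\|Bd\|^2$. We call $\Psi_\sigma(w)-\min\Psi_\sigma$ the gap.

Since $\alpha\|Bd\|\le m$ and $\alpha\le\frac13$, an update decreases $\Psi_\sigma$ by at least

$$\alpha\delta^2-\tfrac32\alpha^2\delta^2\ge\tfrac12\alpha\delta^2\ge\min\big(\tfrac16\delta^2,\tfrac12m\sqrt\sigma\,\delta\big). \tag{2.10}$$

Call the update *long* if $\delta^2>\sigma m^2/36$. A long update decreases $\Psi_\sigma$ by at least $\sigma m^2/216$.

Suppose instead that $\delta^2\le\sigma m^2/36$. For $\|z\|\le m$ and $\rho^2=(H_\sigma(w)z,z)$, Lemma 2.3 gives
$$\Psi_\sigma(w+z)-\Psi_\sigma(w)\ge-\delta\rho+\tfrac16\rho^2\ge-\tfrac32\delta^2 .$$
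If $\|z\|=m$, then $\rho\ge\sqrt\sigma\,m\ge6\delta$, and the middle expression is nonnegative. By convexity $\Psi_\sigma\ge\Psi_\sigma(w)$ outside the ball. Therefore

$$\text{gap}\le\tfrac32\delta^2\le\sigma m^2/24. \tag{2.11}$$

We next bound the gap at the moment when a value of $\sigma$ is entered. For the first value it is at most $\Psi(w_0)-\Psi(\hat w)\le\sigma r_k^2/2$. For a later value let $\hat w_\sigma$ minimize $\Psi_\sigma$. Comparison with $\hat w$ shows that $\|\hat w_\sigma-w_0\|\le r_k$. By (2.11), applied with $2\sigma$,
$$\Psi_\sigma(w)\le\Psi_{2\sigma}(w)\le\Psi_{2\sigma}(\hat w_\sigma)+\frac{\sigma m^2}{12}\le\min\Psi_\sigma+\frac{\sigma r_k^2}2+\frac{\sigma m^2}{12}.$$
Thus there are at most $108\,r_k^2/m^2+18$ long updates for each of the $O(\log\Lambda)$ values of $\sigma$.

Updates that are not long occur only for $\sigma=1$. They have $\alpha=\frac13$, and by (2.10) and (2.11) each multiplies the gap by at most $\frac89$. At the first of them the gap is at most $m^2/24$. Since
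$$|R(y)|_K^2=\|\nabla\Psi(w)\|^2\le2(1+\Lambda)\cdot\text{gap},$$
there are at most $C\log\Lambda$ such updates. $\square$

*Proof of Proposition 2.1.* By Lemma 2.4 every inner iteration terminates, so Lemma 2.2 applies. Strong convexity of $\Psi$ and (1.10) give $\|By_{k+1}-\hat w\|\le m_{k+1}$. Consequently
$$r_k\le|y_{k+1}-y_k|_K+m_{k+1}\le|x_{k+1}-x_k|_K+4m_{k+1}.$$
By Lemma 2.4 and (2.5), the total number of systems is at most $CN\log\Lambda\le C\Lambda^{p/4}\log^2\Lambda$.

Since $1+\tau\ge2^\tau$, we have $m_N\le\Lambda^{-5}m_0=\Lambda^{-4}\|F(u)\|$. Using (2.3), (2.5) and $\tau^{-1/2}\le\Lambda^{1/4}$, we conclude that
$$\|F(x_N)\|\le6\Lambda^{-11/4}\|F(u)\|\le\Lambda^{-1}\|F(u)\|.\qquad\square$$

**Remark 2.1.** (i) Apart from the smoothing, (1.9) is an inexact implicit Euler scheme for
$$\ddot x+\dot x+\dot\lambda+\lambda+Kx=0,\qquad\lambda\in\partial\tilde g(x).$$
Without the term $\dot\lambda$, the proximal parameter would be of order $\tau^2$. With it, the parameter is $\tau$, while $K$ still enters the subproblem with the factor $\tau^2$. At energy level $V$ this raises the admissible smoothing width from $\tau\sqrt V$ to $\sqrt{\tau V}$. By (2.5), the latter is the average size of a step in $|\cdot|_K$.

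(ii) In step 3, $\alpha$ may be replaced by any step length that gives a smaller value of $\Psi_\sigma$. The proof is unchanged.

## 3 Norm Gap in Applications

We return to the scaling of (1.1). Finite measures are rescaled to have total mass at most one.

### 3.1 Control Constraints

For (1.3), assumption (A.3) holds if the bounds are measurable and some $x\in L^2$ is feasible. Condition (2.2) holds for the characteristic function of the inactive set. The smoothing is explicit, since $P$ is piecewise linear and convolution turns $\max(0,t)$ into $\max(0,t)+\frac m2e^{-|t|/m}$.

Condition (1.5) says that $S^*$ is bounded into $L^{p'}$. Let $S$ be the solution operator of $-\operatorname{div}(a\nabla y)=x$ with homogeneous Dirichlet data on a bounded domain of dimension $d\le3$. Let $a$ be bounded, measurable and uniformly elliptic. Then $S^*:L^2\to L^\infty$ is bounded [St], so we may take $p=1$. This remains true if control and observation are restricted to measurable subsets.

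For finite differences on the unit cube we have $K=\Delta_h^{-2}$, the operator considered in [IK1, Remark 3.2]. Give each node the mass $h^d$. The normalized eigenfunctions of $-\Delta_h$ are bounded by $2^{d/2}$, and the eigenvalue with multi-index $j$ is at least $4|j|^2$. Hence (1.5) holds for every $h$ with $p=1$ and
$$M=2^d\sum_{j\in\mathbb N^d}(4|j|^2)^{-2}<\infty\qquad(d\le3).$$
Theorem 2.1 now yields the following.

**Theorem 3.1.** *For these elliptic control problems, with $d\le3$ and $0<\beta\le\frac12$, the Algorithm reduces the error by a factor $\varepsilon$ with*
$$O\big(\beta^{-1/4}\log(1/\beta)\log(1/(\beta\varepsilon))\big)$$
*Newton systems. The constant depends only on $M$. In particular it is independent of $z$, $\phi$, $\psi$, $x^0$ and, in the finite difference case, of $h$.*

**Remark 3.1.** The case $\beta=0$ can be treated in terms of the cost. Let $J_\beta$ be the cost in (1.3), assume (1.5), and suppose that all feasible controls satisfy $\|x\|\le\rho$. Take $\beta=\varepsilon/\rho^2$ and a feasible $x^0$, so that $\|F(x^0)\|\le2\rho$. Iterate until $\|F(x)\|\le\rho/\Lambda$.

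The point $x'=x-F(x)$ is feasible, and $-KF(x)$ is a subgradient of the constrained functional at $x'$. By strong convexity,
$$J_\beta(x')-\min J_\beta\le\frac{\|KF(x)\|^2}{2\beta}\le\frac\varepsilon2 .$$
Hence $J_0(x')\le\min J_0+\varepsilon$. The cost is at most $C\Lambda^{p/4}\log^2\Lambda$ systems, where $\Lambda=\max(4,M\rho^2/\varepsilon)$.

### 3.2 Regularized $\ell^1$-Problems

The quotient in (1.4) is $x=\operatorname{Proj}_{[-1,1]}((y-z)/\beta)$, and $y=L^{-1}(f-x)$. Thus (1.1) holds with $K=L^{-1}$, $b=L^{-1}f-z$ and $g$ the indicator function of $[-1,1]$.

Let $L$ be given by a symmetric, bounded and coercive form on $H_0^1$ of a bounded domain. Then $(Kv,v)$ is bounded by a multiple of $\|v\|_{H^{-1}}^2$. So (1.5) holds whenever $H^1_0$ embeds into $L^{p'}$. It also holds, with the same $M$, if $L^{-1}$ is replaced by any conforming Galerkin solution operator. This gives the following result.

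**Theorem 3.2.** *For such $L$, the bound (2.1) holds for (1.4) with $p=1$ in dimension one, with every $p\in(1,2]$ in dimension two, and with $p=6/5$ in dimension three. The constant $M$ depends only on $p$, the domain and the coercivity constant.*

In three dimensions the count is thus of order $\beta^{-3/10}$, up to logarithms.

Robust regression is another instance. Let $\rho_\beta$ be the Huber function with $\rho_\beta'(t)=t/\max(\beta,|t|)$, let $|a_i|\le1$, and consider
$$\min_w\ \frac\alpha2|w|^2+\frac1n\sum_{i=1}^n\rho_\beta(a_i^Tw-z_i).$$
The unknowns $x_i=\rho_\beta'(a_i^Tw-z_i)$ solve (1.1) with the uniform probability measure and $K_{ij}=a_i^Ta_j/(\alpha n)$. Here $p=1$ and $M=1/\alpha$. For $\alpha\beta\le\frac14$ the count is of order $(\alpha\beta)^{-1/4}$ up to logarithms, independently of $n$ and of the dimension of $w$.

### 3.3 Nonlinear and Nonsymmetric Problems

Let $A=\beta I+K$ and $|v|_A^2=(Av,v)$. Consider $0\in f(x)+\partial g(x)$, where $f:L^2\to L^2$ satisfies, for a known $\kappa\ge1$,

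$$(f(x)-f(y),x-y)\ge|x-y|_A^2,\qquad (f(x)-f(y),v)\le\kappa|x-y|_A|v|_A \tag{3.1}$$

for all $x,y,v$.

**Theorem 3.3.** *Under (A.1)–(A.3) and (3.1), the error in $|\cdot|_A$ can be reduced by a factor $\varepsilon\le\frac12$ with $C\kappa^2\log(1/\varepsilon)$ evaluations of $f$ and*
$$C\kappa^2\Lambda^{p/4}\log\Lambda\,\log(\kappa\Lambda)\log(1/\varepsilon)$$
*Newton systems.*

*Proof.* Let $T(x)$ be the solution $y$ of
$$0\in A(y-x)+\kappa^{-2}\big(f(x)+\partial g(y)\big).$$
By (3.1), $T$ is a contraction in $|\cdot|_A$ with factor $(1-\kappa^{-2})^{1/2}\le1-1/(2\kappa^2)$. Its fixed point is the solution $x^*$.

The inclusion defining $T(x)$ has the form (1.1), and $\beta\|v\|^2\le|v|_A^2\le2\beta\Lambda\|v\|^2$. Starting the Algorithm at $x$, we therefore need $C\Lambda^{p/4}\log\Lambda\log(\kappa\Lambda)$ systems to find $x'$ with
$$|x'-T(x)|_A\le\frac{|x-T(x)|_A}{8\kappa^2}\le\frac{|x-x^*|_A}{4\kappa^2}.$$
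Then $|x'-x^*|_A\le(1-1/(4\kappa^2))|x-x^*|_A$, and we iterate. $\square$

## 4 Linear System Calls and a Lower Bound

We show that the exponent $p/4$ cannot be lowered, even for the complementarity problem

$$x\ge0,\qquad x+Kx-b\ge0,\qquad x^T(x+Kx-b)=0. \tag{4.1}$$

This is (1.1) with $\beta=1$ on $\Omega=\{1,\dots,n\}$, equipped with the uniform probability measure.

**Definition 4.1.** A *call* consists of a vector $r$ and matrices $E_1,E_2$ such that $E_1+E_2K$ is nonsingular for every symmetric $K\ge0$. Its answer is the pair $(d,Kd)$, where $(E_1+E_2K)d=r$. A *deterministic method* knows $n,b,p,M$, chooses each call as a function of the earlier answers, and finally outputs a vector.

The matrices $E_1,E_2$ need not be diagonal. The definition covers the Algorithm of Section 1 and gradient methods. It also covers the linear systems of active set, Fischer–Burmeister, smoothing and interior point methods.

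**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $p\in[1,2]$, let $\nu\ge1$ be an integer, let $M\ge C_0\nu^{4/p}$, and put $n=10^5\nu^3$. There exists $b\in\mathbb R^n$ such that, for every deterministic method making at most $\nu$ calls, some $K$ satisfying (A.2) leads to an output $x$ with*
$$\|x-x^*\|>\tfrac15\|x^*\|,$$
*where $x^*$ solves (4.1).*

Thus, for $M\ge C_0$, $\lfloor(M/C_0)^{p/4}\rfloor$ calls are not enough for relative accuracy $\frac15$. By Theorem 2.1 with $x^0=0$, $C\Lambda^{p/4}\log^2\Lambda$ calls are enough.

The proof uses a resisting oracle in the sense of [NY]. In the rest of this section $\|\cdot\|$ is the Euclidean norm, which does not affect relative errors. We write $|z|$ for the componentwise modulus and $\Pi_Z$ for the orthogonal projection onto a subspace $Z$. We need a selection lemma of a known type, which we prove by the barrier argument of [BSS].

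**Lemma 4.1.** *Let $Z\subset\mathbb R^n$ be a subspace with $1\le\dim Z\le k$, and let $U$ be a set of at least $2s$ indices. There is $\mathcal I\subset U$ with $s$ elements such that*
$$\|\Pi_Zv\|^2\le\frac{4(k+s)}{\#U}\|v\|^2\quad\text{for all }v\text{ supported in }\mathcal I .$$

*Proof.* All operators act on $Z$. Let $u_i=\Pi_Ze_i$, so that $\sum_{i\in U}u_iu_i^T\le I$, and let $\delta=4/\#U$. We choose the indices one at a time. After $j$ choices let $X$ be the sum of the chosen $u_iu_i^T$, and let $t=(k+j)\delta$. We maintain
$$X<tI,\qquad\operatorname{tr}(tI-X)^{-1}\le1/\delta,$$
which holds for $j=0$.

For $j<s$ put $Y=((t+\delta)I-X)^{-1}$ and $\theta=\operatorname{tr}(tI-X)^{-1}-\operatorname{tr}Y$. Then $\theta\ge\delta\operatorname{tr}Y^2>0$, and
$$\sum_{i\in U}\big(u_i^TY^2u_i/\theta+u_i^TYu_i\big)\le2/\delta=\#U/2 .$$
More than $\#U/2$ indices are still unchosen, so one of them has a summand below $1$. For this index $X+u_iu_i^T<(t+\delta)I$. By the Sherman–Morrison formula the new trace is
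$$\operatorname{tr}Y+\frac{u_i^TY^2u_i}{1-u_i^TYu_i}\le\operatorname{tr}Y+\theta\le1/\delta .$$
After $s$ choices $\|X\|\le(k+s)\delta$, which is the assertion. $\square$

*Proof of Theorem 4.1.* Set
$$k=12\nu,\qquad\gamma=\frac1{32\nu},\qquad\varrho=\frac{1-\gamma}{1+\gamma},\qquad\epsilon=\frac1{100\nu^2}.$$

*Step 1: change of variables.* To a symmetric $Q$ with $\|Q\|\le\varrho$ we associate
$$A=\gamma^{-1}(I-Q)(I+Q)^{-1},\qquad K=A-I .$$
Then $I\le A\le\gamma^{-2}I$. If $u=(I+\gamma A)d$, then $d=\frac12(u+Qu)$ and $\gamma Ad=\frac12(u-Qu)$. A call is therefore equivalent to an equation

$$(E+E'Q)u=r, \tag{4.2}$$

and its answer is determined by $(u,Qu)$. Here $E,E'$ do not depend on $Q$, and $E+E'Q$ is nonsingular for every admissible $Q$.

Let $a_0$ have $k/2$ entries equal to $k^{-1/2}$, another $k/2$ entries equal to $-k^{-1/2}$, and zeros elsewhere. Take $b=a_0/\gamma$. Suppose that $Qa_0=0$, and let $z$ be the unique solution of

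$$z=Q|z|+a_0. \tag{4.3}$$

With $x=\max(z,0)$ and $\gamma s=\max(-z,0)$, this equation reads $(I-Q)x=\gamma(I+Q)(s+b)$. That is, $s=Ax-b$. So $x$ solves (4.1).

*Step 2: answering the calls.* We construct orthonormal vectors $a_0,\ell_0,\dots,a_{2\nu},\ell_{2\nu}$ and subspaces $W_0\subset Z_0\subset W_1\subset Z_1\subset\cdots$ with $\dim Z_t\le2+5t\le k$. The $a_t$ will have disjoint supports and satisfy

$$\max_i|(a_t)_i|\le k^{-1/2},\qquad a_t^T|a_t|=0,\qquad\|q_t\|^2\le\epsilon,\quad\text{where }q_t=\Pi_{W_t}|a_t|. \tag{4.4}$$

In each stage we set
$$\ell_t=\frac{|a_t|-q_t}{\big\||a_t|-q_t\big\|},\qquad Z_t=W_t+\mathbb R\ell_t,\qquad Q_t=\varrho\sum_{j=1}^t\big(a_j\ell_{j-1}^T+\ell_{j-1}a_j^T\big).$$
By orthonormality, $\|Q_t\|\le\varrho$ and $Q_ta_0=0$. We begin with $W_0=\mathbb Ra_0$.

For $t\ge1$ let (4.2) be the $t$-th call. After the method has stopped, use $E=I$, $E'=0$ and $r=0$. Put
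$$G=(E+E'Q_{t-1})^{-1},\qquad Z=Z_{t-1}+\operatorname{span}\{Gr,\ GE'\ell_{t-1}\}.$$
Each stage uses at most $6k$ indices, so at least $n/2$ indices are unused. By Lemma 4.1 there is a set $\mathcal I$ of $6k$ unused indices such that
$$\|\Pi_Zv\|^2\le\frac{56k}{n}\|v\|^2\le\epsilon\|v\|^2\quad\text{for }v\text{ supported in }\mathcal I.$$

Split $\mathcal I$ into three blocks of size $2k$. For each block, take a vertex of the polytope of vectors that are supported in the block, have entries in $[-1,1]$ and are orthogonal to $Z$. At least $k$ entries of such a vertex equal $\pm1$. The three vertices thus span a three-dimensional subspace of $Z^\perp$, whose unit vectors have entries bounded by $k^{-1/2}$.

On the unit sphere of this subspace the map
$$a\mapsto\big(|a|^Ta,\ |a|^T(I-\Pi_Z)GE'a\big)\in\mathbb R^2$$
is continuous and odd. By the Borsuk–Ulam theorem it has a zero, which we call $a_t$. Define
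$$W_t=Z+\operatorname{span}\{a_t,\ (I-\Pi_Z)GE'a_t\}.$$
The two added vectors are orthogonal both to $Z$ and to $|a_t|$. Hence $q_t=\Pi_Z|a_t|$, and (4.4) holds. Orthonormality is preserved because $a_t\perp Z_{t-1}$ and $\ell_t\perp W_t$.

We answer the call using $Q_t$. Its solution satisfies $u_t=G\big(r-E'(Q_t-Q_{t-1})u_t\big)$, so that
$$u_t\in\operatorname{span}\{Gr,\ GE'\ell_{t-1},\ GE'a_t\}\subset W_t .$$
Consequently $u_t$ is orthogonal to $\ell_j$ for $j\ge t$ and to $a_j$ for $j>t$.

Let $Q^+=Q_{2\nu}$, and let $Q^-$ arise from $Q^+$ by replacing $a_j$ with $-a_j$ for all $j>\nu$. Then $Q^\pm u_t=Q_tu_t$ for $t\le\nu$. The method therefore receives the same answers, and produces the same output, for both associated matrices $K^\pm$.

*Step 3: the two solutions.* Let $\Gamma_{ji}=\ell_j^T|a_i|$. By (4.4), $1-\epsilon\le\Gamma_{jj}\le1$. For $i<j$ we have $|a_i|\in Z_i\subset W_j$, so $\Gamma_{ji}=0$. For $i>j$ the supports are disjoint and $q_j\in W_i$, so $|\Gamma_{ji}|=|q_j^Tq_i|/\Gamma_{jj}\le2\epsilon$. Thus every entry of $\Gamma-I$ has modulus at most $2\epsilon$.

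Since $a_j^T|a_i|=0$ for all $i,j$, the contraction $z\mapsto Q^+|z|+a_0$ maps the span of the $a_j$ into itself. Its fixed point is $z^+=\sum_j\alpha_ja_j$, where
$$\alpha_0=1,\qquad\alpha_{j+1}=\varrho\sum_{i=0}^{2\nu}\Gamma_{ji}|\alpha_i| .$$
With $\bar\alpha=\max_j|\alpha_j|$ we obtain
$$\big|\alpha_{j+1}-|\alpha_j|\big|\le\big(2\gamma+2\epsilon(2\nu+1)\big)\bar\alpha\le\frac{\bar\alpha}{8\nu}.$$
Hence $|\alpha_j-1|\le\bar\alpha/4$ for all $j\le2\nu$. This gives $\bar\alpha\le\frac43$ and then $\frac23\le\alpha_j\le\frac43$.

The solution $z^-$ for $Q^-$ is obtained from $z^+$ by changing the signs of the terms with $j>\nu$. By (4.4), the positive and negative parts of each $a_j$ have squared norm $\frac12$. The solutions $x^\pm=\max(z^\pm,0)$ of (4.1) therefore satisfy
$$\|x^+-x^-\|^2=\sum_{j>\nu}\alpha_j^2\ge\tfrac49\nu,\qquad\|x^\pm\|^2=\tfrac12\sum_j\alpha_j^2\le\tfrac83\nu .$$
For one of the two signs, the common output has distance at least $\frac13\sqrt\nu>\frac15\|x^\pm\|$ from the solution.

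*Step 4: verification of (1.5).* Let $\Pi$ be the projection onto the span of all $a_j$ and $\ell_j$. By (4.4) and the disjointness of the supports,
$$\Pi_{ii}\le\sum_j\Big((a_j)_i^2+3\big((a_j)_i^2+(q_j)_i^2\big)\Big)\le\frac4k+9\nu\epsilon\le\frac1\nu .$$
Since $Q^\pm$ vanishes on the kernel of $\Pi$, we have $0\le K^\pm\le\gamma^{-1}I+\gamma^{-2}\Pi$. Hence the diagonal entries of $K^\pm$, and so all its entries, are bounded in modulus by $C\nu$.

For the uniform probability measure this gives
$$(K^\pm v,v)\le C\nu n\|v\|_{L^1}^2\le C\nu^4\|v\|_{L^1}^2.$$
From $K^\pm\le\gamma^{-2}I$ we also get $(K^\pm v,v)\le C\nu^2\|v\|_{L^2}^2$. Both estimates hold for complex $v$ as well. The Riesz–Thorin theorem, applied to $(K^\pm)^{1/2}$, yields
$$(K^\pm v,v)\le C_0\nu^{4/p}\|v\|_{L^p}^2.\qquad\square$$

**Remark 4.1.** Theorem 4.1 concerns the worst case over the class (1.5). It does not exclude faster methods for a particular differential operator, nor faster randomized methods. At fixed accuracy the upper and lower bounds differ by a factor $\log^2\Lambda$, and we do not know whether this factor can be removed.
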